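# Stabilizing Almost Every Plant up to the Critical Erasure Probability without a Channel Code

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sukhavasi and Hassibi stabilize an unstable linear plant over an erasure channel without feedback by following a modulo lattice quantizer with a tree code, whose memory grows forever. We ask how much of this memory is needed. For Lebesgue almost every plant with scalar measurements and bounded noise, none is. Given enough quantizer levels and wide enough bins, the plant and the quantizer already form a tree code, with distance arbitrarily close to the Singleton bound. Uncoded transmission then stabilizes the plant in mean square whenever the packet erasure probability is below $1/\lambda(F)^2$, where $\lambda(F)$ is the spectral radius. No scheme works above that value. The exceptional plants include all those whose dominant eigenvalue is algebraic: for them, every finite-state encoder fed by this quantizer has a strictly smaller threshold. For Pisot and Salem eigenvalues that threshold is zero. We do not compute the number of levels required or give an efficient decoder.

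## I. Introduction

A controller that observes an unstable plant through a noisy link must eventually repair every lost measurement, however old. Tree codes [3] and anytime reliability [4] formalize this requirement. Sukhavasi and Hassibi [1], [2] showed that random Toeplitz linear codes meet it. When their observer does not know the control inputs, it quantizes each measurement modulo a fixed period and feeds the result to such a code. Each transmitted bit then depends on the entire past, and the cost of encoding grows with time. Asymptotically good tree codes have recently been made explicit [5], [6], but unbounded memory is inherent in their definition.

An unstable plant also has unbounded memory. Sahai and Mitter [4] exploited this with an observer that gives the quantizer bins fresh random labels, known to the controller, at every sampling instant. Moore and Schulman [7] proposed a tree code built from multiplication by $3/2$ modulo one, whose distance they left as a conjecture. Chaotic maps have also been used as anytime encoders for Gaussian channels [8]. Here we keep the quantizer of [1] and simply delete the code, so that the observer has no memory, clock or randomness.

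Whether this works is an arithmetic question. For a scalar plant with eigenvalue $\lambda$, one must bound the number of $t<N$ for which $\xi\lambda^t$ is close to an integer, simultaneously for all $\xi\in[1,\lambda]$. The closest earlier result we know is the Erdős–Kahane argument (see [9]). It shows that for almost every $\lambda$ a positive proportion of the terms stay away from the integers. Its count loses a factor $\lambda^2$ per unconstrained term, so it cannot certify a proportion above one half. Reaching the critical erasure probability requires a proportion arbitrarily close to one.

This paper contains three results.

1. For almost every vector plant and sufficiently many levels, we obtain the optimal proportion, up to an arbitrarily small loss in rate.
2. We deduce that uncoded transmission reaches the critical packet erasure probability for almost every plant. In the limiting case of [1], we also obtain a memoryless scheme for the binary erasure channel with Forney's concatenation exponent.
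3. We bound from above the threshold of any finite-state encoder fed by the lattice quantizer when an unstable eigenvalue is algebraic. For an integer eigenvalue, as in the scalar example of [1], the number of memory bits must grow linearly with time.

Section II gives the model and Section III states the distance theorem. Sections IV and V contain the sufficient and the necessary conditions for stability. Section VI proves the distance theorem, using three lemmas whose proofs are in the Appendix.

## II. Problem Setup

We use the following notation.

1. Logarithms are to base 2, and $KL(\cdot\|\cdot)$ is the binary relative entropy.
2. $\|s\|_{\mathbb T}$ is the distance from $s$ to the nearest integer.
3. $\lambda(F)$ is the spectral radius of $F$.
4. $h=\sum\log|\lambda|$, summed over the eigenvalues of $F$ with $|\lambda|>1$.

The plant is
$$x_{t+1}=Fx_t+Bu_t+w_t,\qquad y_t=Hx_t+v_t. \tag{1}$$
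As in [1], $y_t$ is scalar and $(F,H)$ is in observer canonical form, with characteristic polynomial $z^m+a_1z^{m-1}+\dots+a_m$. "Almost every plant" refers to Lebesgue measure on $(a_1,\dots,a_m)$. We assume that $\lambda(F)>1$ and that $(F,B)$ is stabilizable. The initial state and the noises are arbitrary, subject to $\|x_0\|_\infty,\|w_t\|_\infty\le W/2$ and $|v_t|\le V/2$, where $W,V>0$.

The observer applies the lattice quantizer of [1]:
$$b_t=\lfloor y_t/\delta\rfloor \bmod 2^k. \tag{2}$$
One packet is sent per step. Packets are erased independently with probability $\epsilon\in(0,1)$, and there is no channel feedback. Transmission is *uncoded* if the packet is $b_t$ itself. The controller is deterministic and knows the model. It *stabilizes* the plant if $\mathbb E\|x_t\|^2$ is bounded uniformly over time, initial states and noise sequences.

No scheme stabilizes (1) if $\epsilon\lambda(F)^2>1$. Indeed, the first $t$ packets are all lost with probability $\epsilon^t$, and meanwhile the initial uncertainty grows like $\lambda(F)^t$. This is the threshold familiar from filtering with intermittent observations [15].

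**Definition 1.** A plant is *$A$-balanced*, where $A\ge1$, if $1/A\le h\le A\log|\lambda|$ for every unstable eigenvalue $\lambda$.

Every unstable plant is $A$-balanced for some $A$. It stays so when all its eigenvalues are raised to a positive integer power.

## III. The Plant as a Tree Code

Almost every plant has simple eigenvalues, none of them on the unit circle. List the unstable ones as $\lambda_1,\dots,\lambda_p$, keeping one from each conjugate pair. Let $\mathbb K_j$ be $\mathbb R$ or $\mathbb C$ according as $\lambda_j$ is real or not, and let $\nu_j=\dim_{\mathbb R}\mathbb K_j$. The unstable free responses of the plant are
$$s_t(\xi)=\sum_{j=1}^p\operatorname{Re}(\xi_j\lambda_j^t),\qquad \xi_j\in\mathbb K_j .$$
Up to bounded terms, two trajectories differ by such a response. Measured in quantizer periods, the response must be close to an integer whenever their symbols agree.

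**Theorem 3.1 (Distance of the uncoded plant).** *For every $A\ge1$, $\sigma\in(0,1)$ and $\alpha>1$ there is a $k_0$ with the following property. For almost every $A$-balanced plant, every integer $k\ge\max\{k_0,\alpha h/\sigma\}$ and all sufficiently large $N$,*
$$\#\{0\le t<N:\ \|s_t(\xi)\|_{\mathbb T}\le 2^{1-k}\}\le\sigma N \tag{3}$$
*simultaneously for all $\xi$ with $1/N\le\max_j|\xi_j|\le1$.*

The plant generates $h$ bits per step and the quantizer emits $k$. The theorem thus describes a tree code of rate $h/k$ and relative distance $1-\sigma$.

The condition on the rate is sharp. Suppose $k\sigma<h$. Take on the order of $2^{hN}$ vectors with $|\xi_j|\le1/2$ and $\xi_j\lambda_j^N\in\mathbb Z$ or $\mathbb Z[i]$. Exponentially many of them have $s_t(\xi)\bmod 1$ in the same intervals of length $2^{-k}$ at the last $\lfloor\sigma N\rfloor+1$ times. Some difference of two of these is exponentially large at time $N$. Restarting it at the last time when all its modes are at most 1 gives a violation of (3), with a length that tends to infinity with $N$.

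## IV. Sufficient Conditions for Stabilizability

**Theorem 4.1 (No channel code).** *In the setting of Theorem 3.1, suppose that*
$$\sigma<1-\epsilon,\qquad KL(\sigma\|1-\epsilon)>2\log\lambda(F).$$
*Then for almost every $A$-balanced plant, every $k\ge\max\{k_0,\alpha h/\sigma\}$ and all sufficiently large $\delta$, the plant can be stabilized with uncoded transmission.*

*Proof.* At time $t$ the controller selects any admissible trajectory $\hat x_0,\dots,\hat x_t$, with measurements $\hat y_s$, that is consistent with its past inputs and the received symbols. It applies $u_t=K\hat x_t$, where $F+BK$ is stable. It suffices to bound $\mathbb E\|e_t\|^2$, where $e_s=x_s-\hat x_s$.

We have $e_0=O(1)$ and $e_{s+1}=Fe_s+O(1)$. Solve for the stable modes forward from time 0, and for the unstable modes backward from time $t$. By observability, this gives $\zeta_j\in\mathbb K_j$ such that
$$y_s-\hat y_s=\sum_j\operatorname{Re}(\zeta_j\lambda_j^{s-t})+O(1)\quad(0\le s\le t),$$
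$$\zeta_j\lambda_j^{-t}=O(1),\qquad \|e_t\|=O(1+\max_j|\zeta_j|).$$
The constants depend only on $F,W,V$. Take $\delta$ larger than all of them.

Let $N\ge0$ be least such that $\max_j|\zeta_j\lambda_j^{-N}|\le\delta$. Then $N\le t$ and $\|e_t\|=O(\delta\lambda(F)^N)$. If $N\ge1$, the vector $\xi_j=\zeta_j\lambda_j^{-N}/(2^k\delta)$ satisfies
$$2^{-k}/\lambda(F)<\max_j|\xi_j|\le2^{-k}.$$
If packet $t-N+i$ arrived, the two measurements at that time differ by a multiple of $2^k\delta$, up to an error of $\delta$. Hence $\|s_i(\xi)\|_{\mathbb T}\le2^{1-k}$.

By Theorem 3.1, either $N$ is below a constant or at most $\sigma N$ of the $N$ packets before time $t$ arrived. For a given $N$, the latter event has probability at most $2^{-N\,KL(\sigma\|1-\epsilon)}$. Multiplying by $\lambda(F)^{2N}$ and summing over $N$ gives a bound independent of $t$. ∎

Since $KL(\sigma\|1-\epsilon)\to\log(1/\epsilon)$ as $\sigma\to0$, taking $\sigma$ rational and $A$ an integer gives the following.

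**Corollary 4.2 (The critical erasure probability).** *For almost every plant and every $\epsilon<1/\lambda(F)^2$, uncoded transmission stabilizes the plant once $k$ and $\delta$ are large enough.*

### A. The Limiting Case

Following [1], allow $n$ uses of a binary erasure channel per step and let the eigenvalues be $\mu_i^n$. Put
$$R^*=\sum_{|\mu_i|>1}\log|\mu_i|,\qquad \beta^*=2\log\max_i|\mu_i|.$$
Let $E_r$ be the random coding exponent of the channel.

**Corollary 4.3 (Memoryless encoding).** *For almost every real characteristic polynomial with roots $\mu_i$, the following holds. If $(1-R^*/R)E_r(R)>\beta^*$ for some $R>R^*$, then for all large $n$ the plant can be stabilized by the quantizer (2), with $k=\lfloor nR\rfloor$ and large $\delta$, followed by a fixed block code applied to each sample separately.*

*Proof.* Some linear block code leaves its message undetermined with probability $\epsilon_n\le2^{-nE_r(R)}$. This event depends only on the erasures, and we treat it as a lost packet. Choose a rational $\sigma$ slightly above $R^*/R$ and a rational $\alpha$ slightly above 1. We have $h=nR^*$, the constant $A$ is independent of $n$, and
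$$KL(\sigma\|1-\epsilon_n)\ge(1-\sigma)nE_r(R)-1.$$
So the hypotheses of Theorem 4.1 hold for large $n$. For each $n$, the exceptional plants correspond to a null set of $\mu$. ∎

The maximum over $R$ of $(1-R^*/R)E_r(R)$ is Forney's concatenation exponent [14], with the plant serving as the outer code. It is positive for every $R^*$ below capacity, although it is smaller than the exponent $E_r(R^*)$ of random tree codes.

## V. Plants That Need a Code

Let $\lambda$ be an unstable eigenvalue that is algebraic. Its Mahler measure $\mathcal M$ is the leading coefficient of its minimal polynomial over $\mathbb Z$, times the moduli of the roots outside the unit circle. Put
$$\gamma=\frac{\log\mathcal M}{\nu\log|\lambda|}\ge1,$$
where $\nu=1$ if $\lambda$ is real and $\nu=2$ otherwise. Pisot and Salem numbers have $\gamma=1$.

**Theorem 5.1 (Algebraic eigenvalues).** *Suppose the plant is stabilized using the quantizer (2), with any $k$ and $\delta$, followed by a possibly time-varying encoder whose only input is $b_t$. Packets may have any size.*

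1. *If the encoder has finitely many states, then $\epsilon^{\gamma-1}|\lambda|^{2\gamma}\le1$. Thus $\gamma=1$ is impossible, and otherwise $\epsilon\le|\lambda|^{-2\gamma/(\gamma-1)}<|\lambda|^{-2}$.*
2. *If $\lambda$ is an integer, the encoder has at least $c|\lambda|^t$ states at every time $t$, where $c>0$ is a constant.*

*Proof.* Let $Q$ be the number of states, and fix a small $\rho>0$ with $Q2^k\delta\rho<V/2$. Let $\sum_if_iz^i$ be the minimal polynomial of $\lambda$. The sequences $s_t=\operatorname{Re}(\xi\lambda^t)\bmod1$ lie in the group
$$\Big\{s\in(\mathbb R/\mathbb Z)^{\mathbb Z}:\ \sum_if_is_{t+i}=0\text{ for all }t\Big\}.$$
The shift on this group has topological entropy $\log\mathcal M$ [13]. The group is therefore covered by $2^{o(T)}\mathcal M^T$ sets, in each of which $s_0,\dots,s_T$ vary by at most $\rho$.

Let $\xi\lambda^T$ range over $\mathbb Z$, or over $\mathbb Z[i]$ if $\nu=2$, and subtract two values that fall in the same set. We obtain $\xi$ with
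$$|\xi\lambda^T|\ge1,\qquad|\xi|\le|\lambda|^{(\gamma-1)T+o(T)},\qquad\|\operatorname{Re}(\xi\lambda^t)\|_{\mathbb T}\le\rho\quad(0\le t\le T).$$
Moreover $|\xi|>\rho/|\lambda|$. Otherwise the first two values of $\operatorname{Re}(\xi\lambda^t)$ would have modulus at most $\rho$. For small $\rho$, their second-order recurrence would then keep all values up to time $T$ below $1-\rho$ in modulus, hence at most $\rho$. This contradicts $|\xi\lambda^T|\ge1$.

Let $\mathbf v$ be the eigenvector of $\lambda$ with $H\mathbf v=1$. Consider the initial states
$$x_0^{(i)}=i\,2^k\delta\operatorname{Re}(\xi\lambda^{-L}\mathbf v),\qquad 0\le i\le Q,$$
with no process noise. We can make them admissible with an integer $L\ge0$ satisfying $|\lambda|^L\asymp|\xi|$. At times $L,\dots,L+T$, choose the measurement noises so that the free responses in the $Q+1$ outputs become exact multiples of $2^k\delta$.

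With probability $\epsilon^L$ the first $L$ packets are erased. In that event, two of the trajectories leave the encoder in the same state at time $L$. Those two produce the same packets, and receive the same control inputs, through time $L+T$. Hence
$$\sum_i\mathbb E\|x^{(i)}_{L+T}\|^2\ge c\,\epsilon^L|\xi\lambda^T|^2\ge c'(\epsilon|\lambda|^2)^L|\lambda|^{2T}.$$
Since $0\le L\le(\gamma-1)T+o(T)$, boundedness as $T\to\infty$ gives part 1.

For part 2, use the initial states $i2^k\delta\lambda^{-t}\mathbf v$ with $0\le i\le c|\lambda|^t$, no noise, and an outage of length $t$. If two of them reach the same encoder state at time $t$, they remain indistinguishable forever while their distance diverges. ∎

For a binary erasure channel with $n$ uses per step, the same proof applies with $\epsilon^n$ in place of $\epsilon$. The scalar example of [1] has $\lambda=2$. With its quantizer, the linear growth of the encoder's memory is therefore unavoidable.

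## VI. Proof of Theorem 3.1

We attach random integer coefficients $c_t$ to the times at which a response is nearly integral, and consider the sums $\sum c_t\lambda_j^t$ together with one derivative in the eigenvalue. Each such response gives a large Fourier coefficient of these sums. If many nearby plants have one, the sums carry little information. We show that for most plants they carry more.

Lemma 6.3 below adapts the central limit idea of Hochman's inverse theorem [10]. Lemma 6.4 is an elementary substitute, suited to our setting, for restricted projection theorems such as [11]. Neither of those theorems is used.

### A. Reduction to a Single Pattern

We may assume $\alpha=1+4\chi$ with $0<\chi\le1/4$. Write $\lambda_j=\pm e^{z_j}$ with $z_j\in\mathbb K_j$. Simple eigenvalues are smooth local coordinates for the plant. For each $k$, it is therefore enough to work in a small cube $\Omega$ of values of $z$, on which some constant $\bar h\ge1/A$ satisfies
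$$h\le\bar h,\qquad\log|\lambda_j|\ge\bar h/(2A),\qquad k\sigma\ge(1+3\chi)\bar h.$$
Set $L=\bar hN$ and $G=\lfloor k\sigma/((1+3\chi)\bar h)\rfloor$. Then $k\sigma/(4\bar h)\le G\le kA$. We write "poly" for a factor bounded by a fixed power of $N$.

A *pattern* is a set $S\subset\{0,\dots,N-1\}$ whose elements are at least $G$ apart and which satisfies
$$k\,|S\cap[N-u,N)|\ge(1+2\chi)\bar hu,\qquad u=0,\dots,N. \tag{4}$$
Its size $d$ obeys
$$d\le N/G+1\le 4L/(k\sigma)+1. \tag{5}$$
Call $z$ *bad for $S$* if some $\xi$ with $N^{-2}\le\max_j|\xi_j|\le1$ has $\|s_t(\xi)\|_{\mathbb T}\le2^{1-k}$ for all $t\in S$.

**Proposition 6.1.** *There are $\kappa_0>0$ and $k_0$, depending only on $A,\sigma,\chi$, with the following property. If $k\ge k_0$ and $N$ is large, each pattern is bad on at most a fraction $2^{-\kappa_0L}$ of $\Omega$.*

This implies the theorem. There are at most $(G+1)^{N/G+1}$ patterns, and by (5) this is below $2^{\kappa_0L/2}$ after enlarging $k_0$. By Borel–Cantelli, almost every $z$ is bad for only finitely many $N$.

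Now suppose (3) fails at length $N'$. Keep every $G$-th offending time, starting with the first. The resulting set $S'$ has $k|S'|\ge(1+3\chi)\bar hN'$. Choose $N\le N'$ to maximize
$$k|S'\cap[0,N)|-(1+2\chi)\bar hN.$$
Then $S'\cap[0,N)$ satisfies (4), and $N\ge\chi\bar hN'/k$. For large $N'$, the point $z$ is bad for this pattern.

### B. Information in Gaussian Noise

Fix $S$, put $q=2^{k-5}$, and let $c$ be uniform on $\{0,\dots,q-1\}^S$. We identify $\mathbb C$ with $\mathbb R^2$. For a random vector $X$, let $Z$ be independent standard Gaussian noise and define
$$D(X)=I(X;X+Z).$$
Let $\Sigma(X'|X)$ be the error covariance of the conditional mean estimate of $X'$ from $X+Z$. Commas denote concatenation of vectors. We use three standard facts.

- **(F1)** If $X'=MX$ with $\|M\|\le1$, the noisy observation of $X'$ can be simulated from that of $X$.
- **(F2)** $D(X,X')-D(X)\le\frac12\log\det(I+\Sigma(X'|X))\le\operatorname{tr}\Sigma(X'|X)$. In particular, if $\|M\|\le b$ and always $|X'-MX|\le b$, where $b\ge2$, then $D(X')\le D(X)+O(\dim X'\cdot\log b)$.
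- **(F3)** $\frac{d}{du}D(2^uX,U)=\operatorname{tr}\Sigma(2^uX\,|\,2^uX,U)$. This is the I-MMSE relation [12].

From here on $n$ bounds dimensions and degrees, $\mathbb K$ is $\mathbb R$ or $\mathbb C$, and $\nu=\dim_{\mathbb R}\mathbb K$.

**Lemma 6.2 (Sums add little information).** *Let $X\in\mathbb R^n$ be linear in $c$, and put $\Pi=\max_xP(|X-x|\le1)$. If $\bar X$ is a sum of $\ell$ independent copies of $X$, then*
$$\log(1/\Pi)-O_n(1)\le D(X)\le D(\bar X)\le\log(1/\Pi)+d\log(\ell+1)+O_n(1).$$

**Lemma 6.3 (Some uncertainty at all scales gives full information).** *For all $n$ and $\varrho,\eta>0$ there is a $C$ with the following property. Let $X\in\mathbb K$ and $U$ be linear in $c$, with $\dim U\le n$. If $\Sigma(2^{-u}X|2^{-u}X,U)\succeq\varrho I$ for all integers $0\le u\le u_1$, then*
$$D(X,U)-D(2^{-u_1}X,U)\ge(\nu-\eta)u_1-C(d+1).$$

For a polynomial $g$ over $\mathbb K$ of degree less than $n$, define its Taylor vector at radius $r$:
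$$T_rg(z)=\big(r^ig^{(i)}(z)/i!\big)_{0\le i<n}.$$

**Lemma 6.4 (Continuation).** *For all $n\ge2$ and $\eta>0$ there are $\varrho,\kappa>0$ such that the following holds for large $L$. Let $I_0\subset\mathbb K$ be a cube of side $r_0\le1$, and let $2^{-2L}\le r_1\le r_2\le r_0$. Let the polynomial $g$ and the vectors $U(z)$ be linear in $c$, with $\deg g<n$ and $\dim U\le n$. Suppose that*
$$U(z')-U(z)=M\,T_rg(z),\qquad\|M\|\le n^2, \tag{6}$$
*for some deterministic $M$, whenever $r\in[r_1,r_2]$ and $|z'-z|\le r$. Then every $z$ outside a fraction $2^{-\kappa L}$ of $I_0$ satisfies at least one of*
$$\Sigma\big(g(z)\,|\,g(z),U(z)\big)\succeq\varrho I,$$
$$D(T_{r_2}g(z),U(z))\le D(T_{r_1}g(z),U(z))+\eta L .$$

### C. A Lower Bound on the Information

We choose the constants in the following order.

1. Set $J=\lceil16A/\sigma\rceil$, $\eta_0=\chi/(48A)$, $\theta=\eta_0/(4AJ)$ and $n=J+\lceil4/\theta\rceil$.
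2. Let $\Delta$ be the reciprocal of a multiple of 3, with $n^2\Delta/\eta_0$ smaller than a suitable absolute constant.
3. Take $\varrho,\kappa$ from Lemma 6.4 with $\eta=\Delta$.
4. Take $C$ from Lemma 6.3 with this $\varrho$ and $\eta=\Delta/2$.
5. Take $k_0$ large, and finally $N$ large.

Divide $\Omega$ into equal cubes of side $r_0\asymp2^{-\theta L}$ and work in one of them. Let $\Lambda_j$ be the value of $|\lambda_j|^N$ at its center, and let $L_j=\nu_j\log\Lambda_j$. Then
$$2^{L/(2A)}\le\Lambda_j\le2^L,\qquad\sum_jL_j\le L.$$
Let $P_j(z_j)$ be the Taylor polynomial of degree $n-1$, about the center, of
$$\Lambda_j^{-1}\sum_{t\in S}c_t\lambda_j^t .$$
On the cube, truncation changes each derivative of order less than $J$ by at most $2^{-3L}$. All derivatives of $P_j$ are at most poly.

**Lemma 6.5.** *For every $j$, every $z_j$ in the cube and every $\tau\in[0,1]$,*
$$D(\Lambda_j^\tau T_{r_0}P_j(z_j))\ge(1+\chi)\tau L-\eta_0L.$$

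*Proof.* Let $t_0$ be the largest index at which two coefficient vectors $c,c'$ differ. Let $t_1>t_2>\cdots$ be the earlier elements of $S$. Put
$$\phi(t)=\prod_{i=1}^{J-1}\frac{t-t_i}{t_0-t_i},$$
omitting any factors that do not exist. For $i\ge J$ write $t_0-t_i=Gy_i$, so that $y_i\ge i$. Then $|\phi(t_i)|\le y_i^J$ and $|\lambda_j|^{t_i-t_0}\le2^{-k\sigma y_i/(8A)}$. Since $\sigma J/(8A)\ge2$, for large $k$ we get
$$\Big|\sum_t(c_t-c'_t)\phi(t)\lambda_j^t\Big|\ge|\lambda_j|^{t_0}\Big(1-q\sum_{i\ge J}y_i^J2^{-k\sigma y_i/(8A)}\Big)\ge\tfrac12|\lambda_j|^{t_0}.$$
The sum on the left is a combination, with poly coefficients, of the $z_j$-derivatives of $\sum(c_t-c'_t)\lambda_j^t$ of orders less than $J$.

Suppose $t_0\ge(1-\tau+2AJ\theta)N$. The two values of $\Lambda_j^\tau T_{r_0}P_j$ then differ by at least
$$r_0^{J-1}\Lambda_j^{2AJ\theta}/\text{poly}\ge2^{\theta L}/\text{poly}.$$
So all $c_t$ in this range of indices can be decoded from the noisy observation with vanishing error probability. For large $k$, (4) shows that their entropy is at least $(1+\chi)(\tau-2AJ\theta)L-O(1)$. Fano's inequality completes the proof. ∎

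Let $\tau=(\tau_0,\dots,\tau_p)$ range over the grid of multiples of $\Delta$ in $[0,1]$, subject to $\tau_0\le\tau_1$. Define
$$X(\tau)=\big(\Lambda_1^{\tau_0}P_1'(z_1),\ \Lambda_1^{\tau_1}P_1(z_1),\dots,\Lambda_p^{\tau_p}P_p(z_p)\big).$$

**Lemma 6.6.** *Let $\tau^*=(1/3,1,\dots,1)$. Outside a fraction $\mathrm{poly}\cdot2^{-\kappa L}$ of the cube,*
$$D(X(\tau^*))\ge\sum_{j\ge1}L_j+\frac{\chi L}{12A}. \tag{7}$$

*Proof.* We will apply Lemma 6.4 in one variable $z_j$ at a time, with $O(L)$ possible choices of data. Discard all the corresponding exceptional sets, using Fubini's theorem for the other variables. Fix a remaining $z$, and let $\tau$ minimize
$$\Psi(\tau)=D(X(\tau))-\chi\tau_0L_1-(1-\Delta)\sum_{j\ge1}\tau_jL_j .$$
It suffices to show that $\Psi(\tau)\ge-2\eta_0L$, since evaluating $\Psi$ at $\tau^*$ then gives (7).

Suppose $\tau_i$ can be lowered by $\Delta$ within the grid. By minimality, doing so reduces $D$ by at most $(1-\Delta)\Delta L_i$, where $L_0=L_1$. By (5), $C(d+1)<\Delta^2L_i/2$ for large $k$. The conclusion of Lemma 6.3 therefore fails, and so does its hypothesis. Thus there is an integer $0\le u\le\Delta L$ such that
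$$\Sigma(2^{-u}X_i\,|\,2^{-u}X_i,U)\not\succeq\varrho I, \tag{8}$$
where $U$ consists of the other coordinates of $X(\tau)$. This excludes the first alternative of Lemma 6.4.

Choose $j\ge1$ with $\tau_j$ largest. Let $f=\Lambda_j^{\tau_j}P_j$, and let $U_0$ consist of the coordinates of $X(\tau)$ that do not involve $z_j$. Put $\tau'=\tau_0$ if $j=1$, and $\tau'=0$ otherwise. Set
$$Y(r)=D(T_rf(z_j),U_0),\qquad w=\min\{r_0,\Lambda_j^{\tau'-\tau_j}\}.$$
Write $\lesssim$ for an inequality up to an additive $O(n^2\Delta L)$, with an absolute constant. By (F2), rescaling coordinates by factors up to $2^{n\Delta L}$ costs only this much.

*Step 1: $Y(w)\lesssim D(X(\tau))$.* If $\tau'=0$, all entries of $T_wf$ after the first are at most poly, and (F2) applies.

Otherwise $j=1$ and $\tau_0$ can be lowered. Take $u$ from (8), and apply Lemma 6.4 with
$$g=2^{-u}\Lambda_1^{\tau_0}P_1',\qquad U=(f,U_0),\qquad r_1=2^{-2L},\qquad r_2=2^{-u}w.$$
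Condition (6) follows by integrating $f'=2^u\Lambda_1^{\tau_1-\tau_0}g$, because $2^u\Lambda_1^{\tau_1-\tau_0}r\le1$ for $r\le r_2$. The entries of $T_{r_1}g$ after the first are bounded by 1, so
$$D(T_{r_2}g,U)\lesssim D(T_{r_1}g,U)\lesssim D(X(\tau)).$$
Finally, $(T_wf,U_0)$ is the image of $(T_{r_2}g,U)$ under a linear map of norm at most $2^{nu}$.

*Step 2: $Y(r_0)\lesssim Y(w)$.* If $w\ge2^{-\Delta L}r_0$, this follows by rescaling.

Otherwise $w=\Lambda_j^{\tau'-\tau_j}<1$, so $\tau_j$ can be lowered. Take $u$ from (8), and apply Lemma 6.4 with
$$g=2^{-u}f,\qquad r_1=2^uw,\qquad r_2=r_0.$$
Here $U=U_0$ if $j\ne1$, and $U=(r_1g',U_0)$ if $j=1$. Condition (6) holds, because for $r\ge r_1$ the value $r_1g'(z')$ is a combination of the entries of $T_rg(z)$ with coefficients at most $n$. Since $r_1g'$ is itself an entry of $T_{r_1}g$, the second alternative of the lemma and rescaling give the claim.

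Steps 1 and 2, Lemma 6.5 and the choice of $\Delta$ give
$$D(X(\tau))\ge(1+\chi)\tau_jL-2\eta_0L.$$
Since $\tau_j$ is the largest coordinate of $\tau$, the terms subtracted in $\Psi$ total at most $(1+\chi)\tau_jL$. ∎

### D. Counting the Bad Parameters

We now prove Proposition 6.1. Treating each of the $p\le 2A$ indices in turn, we may restrict to witnesses with $|\xi_1|\ge N^{-2}$.

Fix $z_2,\dots,z_p$, and divide the range of $z_1$ into cubes $I$ of side $\asymp\Lambda_1^{-2/3}$. The cubes on which (7) fails everywhere are accounted for by Lemma 6.6. In any other cube, choose a point $z_1$ where (7) holds, and let $X=X(\tau^*)$ at that point. This vector lies in a box of volume
$$\mathcal V=\text{poly}\cdot2^{L_1/3+\sum_{j\ge1}L_j}.$$

Take a maximal $(N^3/\Lambda_1)$-separated set of bad points $z_1'\in I$, and let $\mathcal R$ be its size. To each point, with its witness $\xi$, associate the bounded frequency
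$$\omega=\big(\Lambda_1^{2/3}(z_1'-z_1)\xi_1,\ \xi_1,\dots,\xi_p\big).$$
Write $\operatorname{Re}\sum_i\omega_iX_i=\sum_tc_t\phi_t$. By Taylor's formula, $\phi_t$ differs from the response $s_t(\xi)$ at $z_1'$ by $O(N^2\Lambda_1^{-1/3})$. Thus $\|\phi_t\|_{\mathbb T}\le1/(8q)$ for all $t\in S$. By independence of the $c_t$, the Fourier transform of the law of $X$ has modulus at least $2^{-d}$ at $\omega$.

These frequencies are separated. If two of them agreed to within $\Lambda_1^{-1/3}$ in coordinate 0 and to within $\Lambda_1^{-1}$ in coordinate 1, their points would be $O(N^2/\Lambda_1)$ apart.

Let $\varphi$ be the density of $X$ plus independent uniform noise on a small cube of fixed size. The large sieve inequality gives
$$\mathcal R\,4^{-d}=O\Big(\sum_\omega|\hat\varphi(\omega)|^2\Big)=O(\mathcal V\|\varphi\|_2^2)=O(\mathcal V\,\Pi),$$
with $\Pi$ as in Lemma 6.2. To verify the middle step, take a function $\psi\ge0$ with $\psi\ge1$ on the box, $\|\psi\|_2^2=O(\mathcal V)$, and spectrum in a small multiple of the dual box. Its modulations by the frequencies $\omega$ are orthogonal, and Bessel's inequality applies to $\varphi/\psi$.

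Lemma 6.2 with $\ell=1$ gives $\Pi=O(2^{d-D(X)})$. Together with (7), this yields
$$\mathcal R\le\text{poly}\cdot8^d\,2^{L_1/3-\chi L/(12A)}.$$
The bad points fill at most a fraction $\text{poly}\cdot\mathcal R\,2^{-L_1/3}$ of $I$. By (5), this is at most $2^{-\chi L/(20A)}$ for large $k$ and $N$. Proposition 6.1 follows with any $\kappa_0<\min\{\kappa,\chi/(20A)\}$, and Theorem 3.1 with it. ∎

## VII. Conclusion

With the lattice quantizer of [1], the need for a tree code depends on the arithmetic of the eigenvalues. For almost every plant the code can be removed, given enough levels, at no cost in the critical erasure probability. When the dominant eigenvalue is algebraic, finite memory always costs something, and for an unstable integer eigenvalue the memory must grow linearly.

The proof exhibits no particular plant with property (3), and it gives no practical value of $k_0$. Efficient decoding is open. So is the question of whether the same quantizer with a fixed block code can attain the full random coding exponent on the binary erasure channel.

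## Appendix

### A. Proof of Lemma 6.2

The density of $X+Z$ is $O_n(\Pi)$, which gives the first inequality. The second holds because adding an independent vector cannot decrease differential entropy.

For the third, let $\Gamma$ be a set of $\Pi q^d$ coefficient vectors whose images lie in one unit ball. Choose a maximal 3-separated subset of the support of $\bar X$. For each of its points, choose a sum of $\ell$ coefficient vectors that produces it. The translates of $\Gamma$ by these sums are disjoint, since their images are disjoint, and they lie in $\{0,\dots,(\ell+1)q-1\}^S$. So the support of $\bar X$ is covered by at most $(\ell+1)^d/\Pi$ balls of radius 3, and the bound follows. ∎

### B. Proof of Lemma 6.3

By (F1), the hypothesis holds for all real $u\in[0,u_1]$ with $\varrho/4$ in place of $\varrho$. Let $(\bar X,\bar U)$ be a sum of $\ell$ independent copies $(X^i,U^i)$. For a large constant $b$, put
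$$f(u)=D\big(b2^{-u}\bar X/\sqrt\ell,\ \bar U/\sqrt\ell\big).$$
Lemma 6.2 and (F2) give $|f(u)-D(2^{-u}X,U)|=O_{n,b,\ell}(d+1)$. It therefore suffices to choose $b$ and $\ell$ so that $-f'(u)\ge\nu-\eta$.

Fix $u$. Let $\mathcal F$ be generated by separate noisy observations of the pairs $(2^{-u}X^i,U^i)$. The noisy observation of $\bar U/\sqrt\ell$ can be formed from $\mathcal F$. Put
$$\zeta_i=2^{-u}\big(X^i-\mathbb E[X^i|\mathcal F]\big),\qquad Y=b\,\ell^{-1/2}\sum_i\zeta_i+Z.$$
Revealing $\mathcal F$ can only reduce the estimation error, so (F3) gives
$$-f'(u)\ge\nu-\mathbb E\big|\mathbb E[Z|Y,\mathcal F]\big|^2.$$

Given $\mathcal F$, the $\zeta_i$ are independent and centered. Up to sign, each is the error in estimating a standard Gaussian noise, so its fourth moment is bounded by an absolute constant. Their conditional covariances are independent and identically distributed, with mean at least $\varrho I/4$. By Chebyshev's inequality, the average covariance is at least $\varrho I/8$, except with probability $O(1/(\varrho^2\ell))$.

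For any vector-valued $\phi$ with $|\phi|\le1$, the function $x\mapsto\mathbb E[Z\cdot\phi(x+Z)]$ has third derivatives bounded by an absolute constant. Conditionally on $\mathcal F$, replace the $\zeta_i$ one at a time by centered Gaussians with the same covariances. This Lindeberg replacement changes $\mathbb E[Z\cdot\phi(Y,\mathcal F)]$ by $O(b^3/\sqrt\ell)$, uniformly in $\phi$. In the Gaussian case, when the average covariance is at least $\varrho I/8$, the conditional mean of $Z$ has second moment $O(1/(b^2\varrho))$. Taking the supremum over $\phi$ gives
$$\mathbb E\big|\mathbb E[Z|Y,\mathcal F]\big|=O\Big(\frac{b^3}{\sqrt\ell}+\frac1{\varrho^2\ell}+\frac1{b\sqrt\varrho}\Big).$$
Choose $b$ large and then $\ell$ large. The fourth moment of $\mathbb E[Z|Y,\mathcal F]$ is bounded, so Hölder's inequality makes its second moment less than $\eta$. ∎

### C. Proof of Lemma 6.4

*Evaluation maps.* For $\mu$ in the centered unit cube of $\mathbb K$, define $E_\mu:\mathbb K^n\to\mathbb K$ by $E_\mu v=\sum_iv_i\mu^i$. If $\mathcal W\subset\mathbb K^n$ is a real subspace of dimension $\nu$, then $\det(E_\mu|_{\mathcal W})$ is a nonzero polynomial in the real coordinates of $\mu$. This is clear for $\mathbb K=\mathbb R$. For $\mathbb K=\mathbb C$, identical vanishing would make the ratio of the two polynomials spanning $\mathcal W$ real-valued. The ratio would then be a real constant, contradicting their independence.

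Fix a small $\eta'>0$. By compactness of the Grassmannian, there are $i_0$ and $a>0$ such that, for every $\mathcal W$,
$$\|(E_\mu|_{\mathcal W})^{-1}\|\le1/a \tag{9}$$
outside a union of dyadic cubes of depth $i_0$ with total measure at most $\eta'$.

*One level.* Let $I$ be a dyadic subcube of $I_0$, with center $z_I$ and side $r\in[r_1,r_2]$. For $z\in I$ put
$$V_z=(T_rg(z),U(z)),\qquad\mu=(z-z_I)/r.$$
By (6) and Taylor's formula, $V_z$ and $V_{z_I}$ are images of each other under linear maps of norm at most some $b=b(n)\ge1$. Also $g(z)=E_\mu T_rg(z_I)$.

Let $\Sigma_I=\Sigma(T_rg(z_I)\,|\,bV_{z_I})$. Let $\mathcal W$ be spanned by its top $\nu$ eigenvectors, and let $\varsigma$ be its $\nu$-th largest eigenvalue. Call this level *exceptional* for $z$ if $\mu$ lies in the union of cubes excluded in (9). For a large constant $K$, define
$$\Phi_r=D\big(b^2T_rg(z),\ b^2U(z),\ Kg(z)\big).$$
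By (F2), we always have $\Phi_{2r}-\Phi_r=O_n(1)$, independently of $K$. At a level that is not exceptional, there are two cases.

If $\varsigma\ge K^{-2}$, then (F1) and (9) give
$$\Sigma(g(z)\,|\,g(z),U(z))\succeq E_\mu\Sigma_IE_\mu^T\succeq a^2K^{-2}I.$$
This is the first alternative, with $\varrho=a^2K^{-2}$.

If $\varsigma<K^{-2}$, use the observation in $\Phi_r$ to simulate that of $bV_{z_I}$, and estimate $T_rg(z_I)$ from it. The error $v$ has mean square at most $2nK^{-2}$ in the directions orthogonal to $\mathcal W$. The observation of $Kg(z)$ supplies $E_\mu v+Z/K$. Applying the inverse in (9) to this quantity estimates $v$ with mean square error $O_n((1+a^{-2})K^{-2})$. The same bound, with a larger constant, holds for estimating $b^2T_{2r}g(z)$. By (F2), $\Phi_{2r}-\Phi_r\le\eta'$ once $K$ is large.

*All levels.* There are at most $2L+1$ levels. Choose $z$ uniformly in $I_0$. Within one residue class of levels modulo $i_0$, each level is exceptional with conditional probability at most $\eta'$, given the coarser levels in that class. By Chernoff's bound, at most $6\eta'L$ levels are exceptional, except with probability $2^{-\kappa L}$ for some $\kappa>0$.

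Take such a $z$, and suppose the first alternative fails. Summing over the levels gives
$$\Phi_{r_2}-\Phi_{r_1}=O_n(\eta'L)+O_n(1).$$
By (F2), removing the factors $b^2$ and the coordinate $Kg(z)$ costs $O_{n,K}(1)$. Choosing $\eta'$ small in terms of $n$ and $\eta$ gives the second alternative for large $L$. ∎
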